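# A PHASE TRANSITION FOR BEST POLICY IDENTIFICATION IN RANDOM COUPLED CAUSAL MDPS WITH A KNOWN GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the cost of exact best-policy identification grows with the horizon $H$ when the stages of a causal Markov decision process (MDP) are coupled through a state. For finite MDPs with unknown positive transitions, Gaussian rewards and a unique optimal policy, we give a formula for the characteristic time. It is tight up to a factor polynomial in the model size and in the inverse of the smallest transition probability.

We evaluate it on random MDPs whose stage kernels are i.i.d. with a regular density and whose graph says that only the final state affects a reward. The graph-aware time is almost surely $\exp(\max(\lambda,0)H+o(H))$, where $\lambda/2$ is a Lyapunov exponent of backward induction, and it is polynomial if $\lambda<0$. The graph-blind time follows the inverse squared gaps and is exponentially larger. For kernels uniform in a ball and two actions, the graph-aware time is polynomial with three or four states and exponential with six or more. For rows uniform on the simplex and two actions, $e^\lambda$ tends to $\pi/(\pi-1)$ as the number of states grows. When $\lambda>0$, budgets with a smaller exponent fail even if all transitions are revealed, and they miss the best first action with probability bounded away from zero.

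## 1 Introduction

In a causal MDP, a directed acyclic graph records which variables can influence which. The stages are *coupled* when the action at one stage moves the state seen at the next. A learner runs episodes until it can name the optimal policy with error probability at most $\delta$. The characteristic time is the coefficient of $\log(1/\delta)$ in the standard lower bound on the number of episodes.

Our running example is a subscription service. A customer is in one of $S$ engagement states. In each of $H$ weeks the service sends one of $A$ messages, which shifts the state at random. Revenue depends only on the state at renewal. A graph-aware learner knows this. A graph-blind learner must allow each message a direct effect on that week's revenue.

Anonymous (2027) compare graph-aware and graph-blind learners on decoupled stages. They prove that the episodic characteristic time is the largest stage time, so repeating a stage changes neither that time nor the value of the graph. They leave the coupled case open and ask whether its characteristic time has a closed form. We ask what replaces their composition law, and what it gives on a typical coupled instance. Table 1 summarises the answer.

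Table 1: From decoupled to coupled stages. The last three entries on the right are for uniformly random rows, two actions and a terminal reward. The bases are leading terms for large $S$.

| | Decoupled, identical stages | Coupled |
|---|---|---|
| Composition law | maximum over stages | maximum over chains of stages |
| Graph-aware time | constant in $H$ | $(\pi/(\pi-1))^H$ |
| Graph-blind time | constant in $H$ | $(S\pi/(\pi-1))^H$ |
| Value of the graph | constant in $H$ | $S^H$ |

Here is the mechanism, informally. An early message has an exponentially small effect on renewal, and the blind learner must measure that effect. The graph-aware learner can compute its sign by backward induction from estimated parameters, so it needs only a small *relative* error in the value differences. Let $\nu_A<1$ be the variance of the maximum of $A$ independent standard Gaussians. With uniformly random rows, one step multiplies the variance of the values across states by about $\nu_A/S$. It multiplies the variance of a small error by about $1/S$, because the error does not affect which action is selected. The squared relative error therefore grows by $1/\nu_A$ per stage, and $1/\nu_2=\pi/(\pi-1)$. With few states, the tendency of random matrix products to align vectors can outweigh this growth.

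There are four contributions.

1. We give a composition law, tight up to polynomial factors, for every instance with positive transitions and a unique optimal policy (Theorem 1). An efficient algorithm attains it up to polynomial and logarithmic factors at every confidence level (Theorem 4).
2. For random instances with a terminal reward, we find the exact exponential rates of both characteristic times (Theorem 2).
3. We compute the graph-aware rate for kernels uniform in a ball, where both a polynomial and an exponential phase occur. For uniformly random rows we find its large-$S$ limit (Theorem 3).
4. In the exponential phase, we show that the same rate holds on average for a learner that knows the prior and all transitions. The lower bound extends, with constant error probability, to the first action alone (Theorem 5).

All results concern exact identification. In the random instances the early decisions carry exponentially little value, so we make no hardness claim for near-optimal policies.

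## 2 Problem formulation

The first definition numbers the stages by the time to go, which is the order in which backward induction visits them.

**Definition 1 (Coupled causal MDP).** Let $S\ge3$, $A\ge2$ and $H\ge1$. An episode starts from a uniform state $Z_H\in[S]$. At stage $h=H,\dots,1$ the learner sees $Z_h=s$ and sets $X_h=a\in[A]$. It then observes a reward $Y_h\sim N(\mu_h(s,a),1)$ and an independent next state $Z_{h-1}\sim p_h(s,a)$. At stage $0$ it observes $Y_0\sim N(r(Z_0),1)$. A *model* is $M=(p,\mu,r)$, and $p_{\min}$ is its smallest transition probability. The values are
$$V_0=r,\qquad Q_h(s,a)=\mu_h(s,a)+\langle p_h(s,a),V_{h-1}\rangle,\qquad V_h(s)=\max_aQ_h(s,a).$$
The model has a *unique optimal policy* $\pi^*$ if every maximiser is unique.

The graph always contains the arrows $(Z_h,X_h)\to Z_{h-1}$ and $Z_0\to Y_0$. The second definition records which other rewards have parents.

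**Definition 2 (Learners and model classes).** Let $R\subseteq\{1,\dots,H\}$ be the set of stages with arrows $(Z_h,X_h)\to Y_h$. For $h\notin R$ the table $\mu_h$ is a known baseline. The class $\mathcal M_R$ consists of all models with these baselines and $p_{\min}>0$. The learner does not know $p$, $r$ or $(\mu_h)_{h\in R}$.

The graph makes each baseline constant, but Theorems 1 and 4 allow any known tables. This setting differs from the coupled model of Anonymous (2027, Appendix D) in two ways. The kernel is unknown, and the graph removes reward arrows instead of marking individual actions as irrelevant.

**Definition 3 (Correctness and characteristic time).** A strategy is *$\delta$-correct on $\mathcal M_R$* if, on every member with a unique optimal policy, it stops after an almost surely finite number $N$ of episodes and returns $\pi^*$ with probability at least $1-\delta$. Let $\Omega(M)$ be the set of occupancy vectors $w=(w_h(s,a),w_0(s))$ of randomised policies. Then
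$$T_R(M)^{-1}:=\sup_{w\in\Omega(M)}\inf_{M'}\Big\{\sum_{h,s,a}w_h(s,a)\Big[\mathrm{KL}\big(p_h(s,a),p'_h(s,a)\big)+\tfrac12(\mu_h-\mu'_h)^2(s,a)\Big]+\tfrac12\sum_sw_0(s)(r-r')^2(s)\Big\},$$
where $M'$ ranges over the members of $\mathcal M_R$ with a unique optimal policy different from that of $M$.

**Fact 1 (Change of measure).** *For $\delta<1/2$, every strategy that is $\delta$-correct on $\mathcal M_R$ has $\mathbb E_M[N]\ge T_R(M)\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the binary relative entropy.*

This is the standard bound of Garivier & Kaufmann (2016), carried to MDPs by Al Marjani & Proutiere (2021) and Al Marjani et al. (2021). The infimum is not a convex program when the kernel is unknown.

## 3 A composition law for coupled causal MDPs

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^S$. Norms are Euclidean for vectors and operator norms for matrices. Let $P_h$ have rows $p_h(s,\pi_h^*(s))$, and put
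$$v_h:=\Pi V_h,\qquad B_h:=\Pi P_h=\Pi P_h\Pi,\qquad B(j,i):=B_{j-1}\cdots B_{i+1}\quad(j>i),$$
with $B(i+1,i):=\Pi$. A *rival* is a triple $\tau=(h,s,a)$ with $a\ne\pi^*_h(s)$. Its gap is $\Delta_\tau:=V_h(s)-Q_h(s,a)$ and its direction is $u_\tau:=p_h(s,\pi^*_h(s))-p_h(s,a)$.

An alternative can create an error at one stage and relay it to a decision through changes at other stages. The next definition measures the strength of such a relay.

**Definition 4 (Chain number).** Let $b_0:=1$ and $b_i:=\max(\|v_{i-1}\|,\mathbf 1\{i\in R\})$ for $i\ge1$. For a rival $\tau$ at stage $h$, let $\omega_\tau(h):=1$ and $\omega_\tau(i):=\|B(h,i)^\top u_\tau\|$ for $i<h$. A *chain* for $\tau$ is a sequence $I=(i_1,\dots,i_k)$ with $k\ge1$ and $h\ge i_1>\dots>i_k\ge0$. Its weight and the *chain number* are
$$W_\tau(I):=\omega_\tau(i_1)\,b_{i_k}\prod_{l=1}^{k-1}\|B(i_l,i_{l+1})\|,\qquad \Gamma_R(M):=\max_{\tau,I}\Big(\frac{W_\tau(I)}{\Delta_\tau}\Big)^{1/|I|}.$$

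The chain $(h,h-1,\dots,0)$ has weight one, so $\Gamma_R>0$. For each $\tau$ and $k$, the best chain is a maximum-product path on the stages. Hence $\Gamma_R$ takes polynomially many arithmetic operations, roots and matrix norms to compute.

The *margin* of $\tau$ in another model is its gap with all values computed under the fixed policy $\pi^*$. A *perturbation of size $\varepsilon$* changes each unknown parameter by at most $\varepsilon$ and keeps the row sums equal to one. It may create negative entries, which is harmless because margins are polynomials. If it is a model and all margins are positive, backward induction shows that $\pi^*$ is its unique optimal policy.

**Lemma 1 (Stability radius).** *Let $M$ have a unique optimal policy, with $p_{\min}=0$ allowed, and let $\Gamma=\Gamma_R(M)$.*

*(i) Every perturbation of size $1/(8S(H+1)\Gamma)$ keeps all margins positive.*

*(ii) For $t\ge1/\Gamma$, some perturbation of size $t$ makes a margin non-positive, and negative if $t>1/\Gamma$. It moves each row by at most $t$ in Euclidean norm, and it does not change both the kernel and the rewards of any stage.*

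**Theorem 1 (Composition law).** *For every $R$ and every $M\in\mathcal M_R$ with a unique optimal policy,*
$$\frac{p_{\min}^2\,\Gamma_R(M)^2}{16(H+1)}-1\;\le\;T_R(M)\;\le\;\frac{128\,AS^2(H+1)^2\,\Gamma_R(M)^2}{p_{\min}}.$$

The proofs are in Appendices A.1 and A.2. The prefactors do not involve the gaps. Theorem 1 therefore determines the exponential rate of $T_R$ even when the gaps are exponentially small.

## 4 Main results for random causal MDPs

We now draw the instance at random, with the graph of the running example.

**Assumption 1 (Random instance with a terminal reward).** The numbers $S\ge3$ and $A\ge2$ are fixed, all $\mu_h$ vanish, and $r\sim N(0,I_S)$. The kernels $p_1,p_2,\dots$ are i.i.d. and independent of $r$. Their law has a bounded density on the product of $SA$ simplices. The density is bounded away from zero near the kernel with all entries $1/S$.

The instance $M_H$ uses the stages $H,\dots,0$. The graph-aware time is $T_{\rm G}:=T_\emptyset(M_H)$ and the graph-blind time is $T_{\rm blind}:=T_{\{1,\dots,H\}}(M_H)$. The smallest gap is $\Delta_{\min}$.

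We single out two laws. In the *simplex ensemble* the rows are independent and uniform on the simplex. In the *ball ensemble* the kernel is uniform among the kernels within Euclidean distance $1/S$ of the constant kernel.

The next definition follows the direction of the values together with that of an infinitesimal error.

**Definition 5 (Exponents of backward induction).** A *frame* is an orthonormal pair $(e_1,e_2)$ in $\mathbf 1^\perp$. Given a fresh kernel $p$, put
$$x_{sa}:=\langle p(s,a),e_1\rangle,\quad y_{sa}:=\langle p(s,a),e_2\rangle,\quad a(s):=\arg\max_ax_{sa},\quad \alpha_s:=x_{s\,a(s)},\quad\beta_s:=y_{s\,a(s)},$$
$$\xi:=\log\|\Pi\alpha\|,\qquad \zeta:=\log\operatorname{dist}\big(\beta,\operatorname{span}(\mathbf 1,\alpha)\big).$$
The next frame is the Gram–Schmidt orthonormalisation of $(\Pi\alpha,\Pi\beta)$. The successive pairs $(\alpha,\beta)$ form a Markov chain with a unique stationary law (Lemma 3). Under that law,
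$$\gamma_1:=\mathbb E\,\xi,\qquad\gamma_2:=\mathbb E\,\zeta,\qquad\lambda:=2(\gamma_2-\gamma_1).$$

**Theorem 2 (Exponential rates and two-sided separation).** *Under Assumption 1, $\gamma_1$ and $\gamma_2$ are negative, and almost surely as $H\to\infty$ the following hold.*

*(i) $H^{-1}\log T_{\rm G}\to\max(\lambda,0)$. If $\lambda<0$, then $T_{\rm G}\le H^C$ for a constant $C$ and all large $H$.*

*(ii) $H^{-1}\log T_{\rm blind}$ and $H^{-1}\log\Delta_{\min}^{-2}$ both tend to $-2\gamma_1$.*

*(iii) $H^{-1}\log(T_{\rm blind}/T_{\rm G})\to-2\max(\gamma_1,\gamma_2)>0$.*

The proof is in Appendix A.4. Any upper bound containing a term $\Delta_{\min}^{-2}$ thus exceeds $T_{\rm G}$ exponentially on almost every such instance. The next theorem locates the two phases.

**Theorem 3 (Phase transition).** *Let $m\in\mathbb R^S$ have independent coordinates, each the maximum of $A$ independent standard Gaussians, and let $\nu_A:=\operatorname{Var}m_1$. Then $\nu_A\le\nu_2=1-1/\pi$, and the following hold.*

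*(i) In the ball ensemble, with $\chi_d^2$ a chi-square variable with $d$ degrees of freedom,*
$$\lambda=\mathbb E\log\chi^2_{S-2}-\mathbb E\log\|\Pi m\|^2 .$$
*This is negative for $A=2$ and $S\in\{3,4\}$. It is positive for all $A\ge2$ and $S\ge6$. For fixed $A$ it tends to $\log(1/\nu_A)$ as $S\to\infty$.*

*(ii) In the simplex ensemble, for fixed $A$ and $S\to\infty$,*
$$\lambda\to\log(1/\nu_A),\qquad-2\gamma_1=\log(S/\nu_A)+o(1),\qquad-2\gamma_2=\log S+o(1).$$

The proof is in Appendix A.5. In the running example with two messages and ball kernels, four engagement states give a polynomial graph-aware time and six give an exponential one. The gaps are exponentially small in both cases.

## 5 Algorithm and guarantees

Lemma 1 turns the chain number into a stopping certificate. Let $D:=(H+1)SA(S+1)$, which bounds the number of unknown parameters.

**Algorithm 1 (Chain certificate).** For $n=1,2,\dots$:

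1. Run one episode with uniformly random actions.
2. Let $n_{\min}$ be the smallest visit count of a triple $(h,s,a)$ or a terminal state. If it is zero, go to the next episode.
3. Form the empirical model $\hat M_n$, keeping the known baselines. Put $\varepsilon_n:=\sqrt{2\log(4Dn^2/\delta)/n_{\min}}$.
4. If $\hat M_n$ has a unique optimal policy and $8S(H+1)\Gamma_R(\hat M_n)\varepsilon_n\le1$, return that policy.

**Theorem 4 (Achievability at every confidence level).** *For $\delta\in(0,1/2)$, Algorithm 1 is $\delta$-correct on $\mathcal M_R$. On every member with a unique optimal policy, $\mathbb E[N]\le C\,\bar T\log(\bar T/\delta)$, where $C$ is universal and*
$$\bar T:=AL^2/p_{\min},\qquad L:=128S^2(H+1)^2(1+\Gamma_R(M)).$$
*By Theorem 1, $\bar T\le\mathrm{poly}(S,A,H,1/p_{\min})\,(1+T_R(M))$.*

A characteristic time charges the learner for every alternative, however unlikely. The last theorem shows that the exponential phase survives averaging over the prior. Its probabilities include the draw of the instance.

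**Theorem 5 (Threshold for the budget).** *Let Assumption 1 hold with $\lambda>0$, let $0<\varepsilon<\lambda$, and give a graph-aware learner $n=n(H)$ episodes.*

*(i) If $n\ge e^{(\lambda+\varepsilon)H}$, uniform exploration followed by planning in the empirical model finds $\pi^*$ with probability tending to one.*

*(ii) If $n\le e^{(\lambda-\varepsilon)H}$, every learner finds $\pi^*$ with probability tending to zero, even if it knows the prior and all kernels.*

*(iii) Under the conditions of (ii), every learner errs on the single action $\pi^*_H(1)$ with probability at least $c>0$, where $c$ depends only on the ensemble and on $\varepsilon$.*

The proofs are in Appendices A.6 and A.7. In (ii) and (iii) the only unknowns are the $S$ terminal means.

## 6 Related work

The characteristic-time program comes from Garivier & Kaufmann (2016). For discounted MDPs, Al Marjani & Proutiere (2021) show that it is non-convex and bound it above through gaps and variances. We use their description of the alternatives as a union over rivals. Their rewards are unknown everywhere, which corresponds to our blind class. Kone & Jamieson (2026) and Degenne & Serré (2026) study optimal identification as $\delta\to0$. Our question is how large the characteristic time is.

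The closest structured problem is the one-step model of Abouei et al. (2026), in which an action affects the reward only through a context with unknown law. Their convex relaxation is asymptotically exact on a class of hard instances, but its general approximation factor grows with the inverse squared gaps. Theorem 1 covers every horizon with a gap-free factor, which is polynomial in the model size and in $1/p_{\min}$. The gain in power from excluding a direct effect is familiar in mediation analysis (Kenny & Judd, 2014).

Stamatescu (2022) treats the Bellman equation with Dirichlet rows as a disordered system and draws the analogy with random neural networks, for large $S$ and bounded effective horizon. Such networks have ordered and chaotic phases (Poole et al., 2016). Centring causes exploding gradients, with the same constant $\pi/(\pi-1)$ for wide ReLU networks (Yang et al., 2019; Luther & Seung, 2019). These works suggested our mechanism, as did the link between chaos and small variance of maxima (Chatterjee, 2014). Moving frames are the standard tool for Lyapunov exponents (Benettin et al., 1980), and our use of rotation invariance follows Newman (1986). We know of no earlier result relating these exponents to the sample complexity of policy identification.

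## 7 Conclusion

Under coupling, the maximum over stages becomes a maximum over chains of stages, up to polynomial factors. On random instances with a terminal reward, the blind learner pays for the size of the gaps and the graph-aware learner pays for the instability of backward induction. The graph is worth a factor exponential in the horizon. The remaining cost is polynomial when $\lambda<0$ and exponential when $\lambda>0$.

Theorem 1 needs positive transitions and does not give the exact constant, so it does not address Conjecture 1 of Anonymous (2027). For the simplex ensemble we prove $\lambda>0$ for all large $S$, without an explicit threshold. For the ball ensemble we leave open the cases with $S\le5$ that Theorem 3 does not list. Sparse kernels and kernels repeated across stages are outside Assumption 1.

## A Proofs

### A.1 Proof of Lemma 1

*Hypotheses.* $M$ has a unique optimal policy. Primes denote quantities of a perturbation, evaluated under $\pi^*$.

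*Proof.* (i) Let the size be $\varepsilon$. Put $E_j:=B'_j-B_j$ and $d_j:=v'_j-v_j$, and let $\mu_j^*$ be the reward vector of $\pi^*$ at stage $j$. Then
$$d_0=f_0:=\Pi(r'-r),\qquad d_j=(B_j+E_j)d_{j-1}+f_j,\qquad f_j:=E_jv_{j-1}+\Pi(\mu_j^{*\prime}-\mu^*_j).$$
Here $\|E_j\|\le S\varepsilon$, $\|f_j\|\le2S\varepsilon b_j$ and $\|u'_\tau-u_\tau\|\le2S\varepsilon$. Expanding the recursion gives
$$d_{h-1}=\sum_{k\ge1}\ \sum_{h>i_1>\dots>i_k\ge0}B(h,i_1)E_{i_1}B(i_1,i_2)\cdots E_{i_{k-1}}B(i_{k-1},i_k)f_{i_k}.\tag{1}$$
For a rival at stage $h$, let $\partial_\tau$ be the change in its immediate reward difference. Then
$$\Delta'_\tau-\Delta_\tau=\big[\partial_\tau+\langle u'_\tau-u_\tau,v_{h-1}\rangle\big]+\langle u'_\tau-u_\tau,d_{h-1}\rangle+\langle u_\tau,d_{h-1}\rangle.\tag{2}$$
The bracket is at most $4S\varepsilon b_h$ in absolute value and corresponds to the chain $(h)$. By (1), the second term is a sum over the longer chains starting at $h$, and the third is a sum over the chains starting below $h$. A chain $I$ of length $k$ contributes at most $(4S\varepsilon)^kW_\tau(I)\le(4S\varepsilon\Gamma)^k\Delta_\tau$. For the stated size,
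$$|\Delta'_\tau-\Delta_\tau|\le\big((1+4S\varepsilon\Gamma)^{H+1}-1\big)\Delta_\tau\le(e^{1/2}-1)\Delta_\tau<\Delta_\tau .$$

(ii) Take $\tau=(h,s,a)$ and $I$ attaining $\Gamma$. Every factor of $W_\tau(I)$ is positive. We use scalars $t_1,\dots,t_k$ and unit vectors $x_l,y_l\in\mathbf 1^\perp$, chosen as follows.

- For $l<k$, choose singular vectors with $\langle y_l,B(i_l,i_{l+1})x_{l+1}\rangle=\|B(i_l,i_{l+1})\|$.
- If $i_1<h$, take $x_1$ in the direction of $B(h,i_1)^\top u_\tau$.
- If $i_k\ge1$ and $b_{i_k}=\|v_{i_k-1}\|$, take $y_k$ in the direction of $v_{i_k-1}$. Otherwise $b_{i_k}=1$ and the rewards of stage $i_k$ are unknown. In that case call $l=k$ a *reward step*.

At a stage $i_l<h$, add $t_lx_ly_l^\top$ to $P_{i_l}$. If it is a reward step, instead add $t_lx_l$ to $\mu^*_{i_l}$, or to $r$ when $i_l=0$. If $i_1=h$, subtract $t_1y_1$ from $p_h(s,a)$. If this is a reward step, instead subtract $t_1$ from $\mu_h(s,a)$.

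By (1) and (2), $\Delta'_\tau$ is affine in each $t_l$. Its constant term is $\Delta_\tau$ and the coefficient of $t_1\cdots t_k$ is $W_\tau(I)$. Average it over the points of $\{-t,t\}^k$ whose coordinates have negative product. All other monomials average to zero. Some point therefore has $\Delta'_\tau\le\Delta_\tau-t^kW_\tau(I)=\Delta_\tau(1-(t\Gamma)^k)$. □

### A.2 Proof of Theorem 1

*Hypotheses.* $M\in\mathcal M_R$ has a unique optimal policy, and $\Gamma=\Gamma_R(M)$.

*Proof. Upper bound.* Under uniformly random actions every occupancy is at least $p_{\min}/A$. By Lemma 1(i), every alternative moves some parameter by more than $\rho:=1/(8S(H+1)\Gamma)$. Using Pinsker's inequality for kernel entries, its cost is at least $p_{\min}\rho^2/(2A)$.

*Lower bound.* First, models with a unique optimal policy are dense in $\mathcal M_R$. Indeed, the coefficient computation in Lemma 1(ii) applies to any fixed policy. With the chain $(h,\dots,0)$ it shows that every margin of every policy is a non-constant polynomial in the unknown parameters. Outside the finitely many zero sets there are no ties. By continuity, any member of $\mathcal M_R$ in which $\pi^*$ has a negative margin may be used to bound the infimum in Definition 3.

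If $\Gamma<4/p_{\min}$, the claimed lower bound is negative. Otherwise apply Lemma 1(ii) with $t=2/\Gamma\le p_{\min}/2$. The perturbed kernel has entries at least $p_{\min}/2$. Each row has divergence at most $\sum(p-p')^2/p'\le2t^2/p_{\min}$, and each reward has divergence at most $t^2/2$. The occupancies of each stage sum to one. Hence $T_R^{-1}\le8(H+1)/(p_{\min}\Gamma^2)$, which implies the claim. □

### A.3 Two lemmas on frames

*Hypotheses.* Assumption 1. Constants depend on the ensemble but not on the frame.

The numbers $(x_{sa},y_{sa})$ are orthonormal coordinates of the kernel and vanish at the constant kernel. Integrating out the remaining coordinates gives the following property.

**(D)** The vector $(x,y)$ lies in $[-1,1]^{2SA}$. Its density is at most $C$ everywhere and at least $c_0>0$ on $[-c_0,c_0]^{2SA}$.

For $\theta\in(0,\pi)$ put
$$\alpha^\theta_s:=\max_a(x_{sa}\cos\theta+y_{sa}\sin\theta),\qquad\beta^\theta:=(\alpha^\theta-\alpha\cos\theta)/\sin\theta,$$
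and put $\beta^0:=\beta$.

**Lemma 2 (Small-ball bounds).** *For all $t>0$ and $\theta\in[0,\pi)$,*
$$\mathbb P(\|\Pi\alpha\|\le t)\le Ct,\qquad\mathbb P\big(\operatorname{dist}(\beta^\theta,\operatorname{span}(\mathbf 1,\alpha))\le t\big)\le Ct.$$

*Proof.* By (D) it suffices to bound Lebesgue measure in the cube. The first claim follows from $\|\Pi\alpha\|\ge\min_{a,b}|x_{1a}-x_{2b}|/\sqrt2$.

For the second, fix $x$. Since $S\ge3$, there is a unit vector $z\perp\mathbf 1,\alpha$. Choose $s$ with $|z_s|\ge S^{-1/2}$ and fix the $y$-coordinates of the other states. The event forces $|\langle z,\beta^\theta\rangle|\le t$, which confines $\beta^\theta_s$ to an interval of length $2t\sqrt S$. For some $a$, the number $\beta^\theta_s$ equals $y_{sa}$ plus a function of $(x,\theta,a)$. So one of the $A$ coordinates $y_{sa}$ lies in a prescribed interval of that length. □

**Lemma 3 (Ergodicity and deviations).** *The chain of pairs $(\alpha,\beta)$ has a unique stationary law. Let $F$ be one of $\pm(\xi-\gamma_1)$ and $\pm(\zeta-\xi-\lambda/2)$, and let $F_l$ be its value at step $l$. For every $\varepsilon>0$ there are $\ell\ge1$, $\eta\in(0,1/4]$ and $C$ such that, from every initial frame and for all $j,t\ge0$,*
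$$\mathbb E\exp\Big(\eta\sum_{l\le\ell}(F_l-\varepsilon)\Big)\le1,\qquad\mathbb P\Big(\sum_{l\le j}F_l>\varepsilon j+t\Big)\le Ce^{-\eta t}.$$

*Proof.* By Lemma 2 the next frame is almost surely defined. The pair $(\alpha,\beta)$ is a fixed function of $(x,y)$. By (D), its law dominates a non-zero measure that does not depend on the frame. This is Doeblin's condition, so the chain converges geometrically in total variation to a unique stationary law, uniformly in its start.

Both $\xi$ and $\zeta$ are at most $\log\sqrt S$, and Lemma 2 bounds their lower tails. Thus $\mathbb E e^{|F|/4}\le C$ from every frame. By Cauchy–Schwarz and the total variation bound, $|\mathbb EF_l|$ decays geometrically.

Choose $\ell$ so that $G:=\sum_{l\le\ell}(F_l-\varepsilon)$ has mean at most $-1$ from every frame. Since $\mathbb Ee^{|G|/4}$ is bounded, $\mathbb Ee^{\eta G}\le1-\eta+C\eta^2\le1$ for small $\eta$. Iterating over blocks, and bounding the last incomplete block by a constant, gives $\mathbb E\exp(\eta\sum_{l\le j}(F_l-\varepsilon))\le C$. Markov's inequality gives the tail bound. □

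### A.4 Proof of Theorem 2

*Hypotheses.* Assumption 1. Put $q:=H^5$. We use $v_h=B_hv_{h-1}$ and $\|u_\tau\|\le\sqrt2$. We also use $\|B(j,i)\|\le\sqrt S$, which holds because $B(j,i)$ is $\Pi$ times a stochastic matrix.

*Proof. Step 1: regularity.* Almost surely, for all large $H$ and all $0\le i<h\le H$:

- (a) $p_{\min}\ge1/q$ and $1/q\le\|v_0\|\le q$;
- (b) $\|v_h\|\ge\|v_{h-1}\|/q$;
- (c) $\|v_{h-1}\|/q\le\Delta_\tau\le\sqrt2\,\|v_{h-1}\|$ for every rival at stage $h$;
- (d) some rival at stage $h$ has $\omega_\tau(i)\ge\|B(h,i)\|/q$.

To see this, condition on $r,p_1,\dots,p_{h-1}$. Kernel entries have bounded densities, which handles (a). Lemma 2 handles (b), and (D) handles (c). For (d), let $z$ be a top left singular vector of $B(h,i)$. By (D), $|\langle p_h(1,1)-p_h(1,2),z\rangle|\ge2/q$ except with probability $O(1/q)$. Some rival at state $1$ then has $|\langle u_\tau,z\rangle|\ge1/q$. There are $O(H^2)$ events, each failing with probability $O(H^{-5})$, so Borel–Cantelli applies.

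Replacing $r$ by $-r$ reverses the stage-one margins, so $T_{\rm blind}\ge T_{\rm G}\ge1/(2\|r\|^2)$. With (a) and Theorem 1, both learners satisfy
$$\log T_R=2\log\Gamma_R+O(\log H).\tag{3}$$

*Step 2: chains of length one suffice.* Let $R=\emptyset$ and
$$K:=\max_{0\le i<h\le H}\frac{\|B(h,i)\|\,\|v_i\|}{\|v_{h-1}\|}\ \ge1.$$
By (a) and (b), $\|v_i\|/q\le b_i\le q\|v_i\|$. Hence $\|B(j,i)\|b_i\le qKb_j$ for $j>i$. Applying this along a chain, from its end, gives $W_\tau(I)\le\sqrt2(qK)^{|I|}b_h$. By (c), $\Gamma_\emptyset\le\sqrt2q^2K$. Conversely, take $(h,i)$ attaining $K$. The chain $(i)$ and the rival in (d) give $\Gamma_\emptyset\ge K/(\sqrt2q^2)$. So
$$\log T_{\rm G}=2\log K+O(\log H).\tag{4}$$

*Step 3: growth of $K$.* For each $i$, complete $v_i/\|v_i\|$ to an orthonormal basis of $\mathbf 1^\perp$, measurably in $v_i$. Let $z$ be one of the added vectors. For $j\ge i$ write
$$z_j:=B(j+1,i)z=c_jv_j+z_j^\perp,\qquad z_j^\perp\perp v_j.$$
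The normalised pairs $(v_j,z_j^\perp)$ are the frames of Definition 5 driven by $p_{i+1},p_{i+2},\dots$. Their increments are $e^{\xi_j}=\|v_j\|/\|v_{j-1}\|$ and $e^{\zeta_j}=\|z_j^\perp\|/\|z^\perp_{j-1}\|$. Therefore
$$G_j:=\frac{\|z_j^\perp\|\,\|v_i\|}{\|v_j\|}=\exp\sum_{l=i+1}^j(\zeta_l-\xi_l).$$
Fix $\varepsilon>0$. Apply Lemma 3 with $t=5\eta^{-1}\log H$ and a union bound over the $O(H^2)$ triples $(i,j,z)$. Almost surely, for all large $H$ and all these triples,
$$\big|\log G_j-\tfrac\lambda2(j-i)\big|\le\varepsilon(j-i)+C\log H.\tag{5}$$

Clearly $K\ge G_j$ for $j<H$. For the reverse direction, $c_i=0$ and
$$|c_l-c_{l-1}|\le\frac{\|B_lz^\perp_{l-1}\|}{\|v_l\|}\le\frac{\sqrt S\,q\,G_{l-1}}{\|v_i\|}.$$
It follows that $\|z_j\|\|v_i\|/\|v_j\|\le(1+H\sqrt Sq)\max_{i\le l\le j}G_l$. The same ratio for the basis vector $v_i/\|v_i\|$ is one. An operator norm is at most $\sqrt S$ times the largest image of a basis vector. Hence $\log K=\max_{i,j,z}\log G_j+O(\log H)$, where $0\le i\le j<H$.

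By (4) and (5), letting $\varepsilon\to0$ along a sequence gives the limit in (i). If $\lambda<0$, the choice $\varepsilon=|\lambda|/2$ gives $\log T_{\rm G}=O(\log H)$.

*Step 4: the blind learner.* The chain $(h)$ gives $\Gamma_R\ge1/\Delta_{\min}$. Since $\|V_h\|_\infty\le\|r\|_\infty$, every factor of a chain weight is bounded independently of $H$. So $\Gamma_R\le C(r)\max(1,1/\Delta_{\min})$. Lemma 3 and Borel–Cantelli give $h^{-1}\log\|v_h\|\to\gamma_1$.

The matrix $P_j$ multiplies the range $\max-\min$ of a vector by at most one minus the smallest entry of $p_j$. These factors are i.i.d. and below one, so $\|B(h,0)\|$ decays exponentially. This norm dominates both $\|v_{h-1}\|/\|v_0\|$ and $\|z^\perp_{h-1}\|$ for $i=0$. Hence $\gamma_1,\gamma_2<0$. Now (c) and (3) give (ii), and subtracting (i) gives (iii). □

### A.5 Proof of Theorem 3

*Hypotheses.* The ball ensemble in (i) and the simplex ensemble in (ii). Both satisfy Assumption 1.

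*Proof. The variance $\nu_A$.* Let $f$ be the maximum of $A$ standard Gaussians and $a_k$ the squared norm of its degree-$k$ Hermite component. Then $\nu_A=\sum_{k\ge1}a_k$, while $\sum ka_k=\mathbb E\|\nabla f\|^2=1$ and $a_1=\|\mathbb E\nabla f\|^2=1/A$. Hence
$$\nu_A\le(1+1/A)/2.\tag{6}$$
For $A=2$, $f$ has the law of $(g+|g'|)/\sqrt2$ with $g,g'$ independent standard Gaussians. So $\nu_2=1-1/\pi$, and (6) gives $\nu_A\le2/3<\nu_2$ for $A\ge3$.

*(i), the formula.* By rotation invariance, the centred kernel is a positive random scalar times a standard Gaussian vector. The scalar cancels in $\zeta-\xi$, so we may take $(x,y)$ standard Gaussian. Then $\alpha$ has the law of $m$, and $\beta$ is an independent standard Gaussian vector. Its squared distance from $\operatorname{span}(\mathbf 1,\alpha)$ is $\chi^2_{S-2}$, which gives the formula.

Write $m_s=\bar g_s+m^\circ_s$, where $\bar g_s\sim N(0,1/A)$ is the average of the $A$ Gaussians and is independent of $m_s^\circ$. Given $m^\circ$, the variable $A\|\Pi m\|^2$ is non-central chi-square. It is therefore $\chi^2_{S-1+2J}$, where $J$ is Poisson with mean $\kappa:=A\|\Pi m^\circ\|^2/2$. With $\psi$ the digamma function, $\mathbb E\log\chi_d^2=\log2+\psi(d/2)$. Thus
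$$\lambda=\log A+\psi\big(\tfrac{S-2}2\big)-\mathbb E\,\psi\big(\tfrac{S-1}2+J\big).\tag{7}$$
The variable $((S-1)/2+J)/S$ is at least $1/3$, has bounded mean, and tends to $A\nu_A/2$ in probability. Since $\psi(t)-\log t\to0$, we get $\lambda\to\log(1/\nu_A)$.

*(i), the positive cases.* Put $d:=(S-1)\nu_A$, so that $(S-1)/2+\mathbb EJ=Ad/2$. Concavity of $\psi$ and the bound $\psi(t)\le\log t-1/(2t)$ give
$$\lambda\ge\Big[\log2+\psi\big(\tfrac{S-2}2\big)\Big]-\Big[\log d-\frac1{Ad}\Big].$$
The second bracket increases with $d$, so we may bound it using $\nu_2$ and (6).

- For $S=6$ the first bracket exceeds $1.115$. The second is below $1.080$, $1.104$, $1.060$ and $1.099$ for $A=2$, $A=3$, $A=4$ and $A\ge5$ respectively.
- For $S=7$ the first bracket exceeds $1.396$. The second is below $1.287$ for $A=2$ and below $\log4<1.387$ for $A\ge3$.
- For $S\ge8$, the bound $\psi(t)>\log(t-1/2)$ gives $\lambda>\log\frac{S-3}{(S-1)\nu_A}$. This is positive because $5/7>\nu_2$.

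*(i), the negative cases.* Let $A=2$. For $S=3$, (7) gives $\lambda\le\log2+\psi(1/2)-\psi(1)=-\log2$. For $S=4$ it gives
$$\lambda\le\log2+\psi(1)-\psi(3/2)-\tfrac23\mathbb P(J\ge1)=3\log2-2-\tfrac23\mathbb P(J\ge1).$$
Here $\kappa=\|\Pi|g|\|^2/2$ with $g$ standard Gaussian in $\mathbb R^4$, so $\mathbb E\kappa=\frac32(1-2/\pi)>0.54$. The Gaussian Poincaré inequality gives $\operatorname{Var}\kappa\le2\mathbb E\kappa$. Therefore
$$\mathbb P(J\ge1)\ge\frac{(\mathbb EJ)^2}{\mathbb EJ^2}\ge\frac{\mathbb E\kappa}{3+\mathbb E\kappa}>0.15.$$
Since $3\log2-2<0.08$, we get $\lambda<0$.

*(ii), bounds uniform in $S$ and in the frame.* Constants now depend only on $A$. For a uniform row $p$ and a unit vector $z\perp\mathbf 1$, the variable $S\langle p,z\rangle$ is centred and log-concave with variance $S/(S+1)$. A centred log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$ and fourth moment at most $C\sigma^4$ (Lovász & Vempala, 2007). The law of the selected row is at most $A$ times the uniform law. So the vectors $w_s:=S(\alpha_s,\beta_s)\in\mathbb R^2$ are i.i.d., and their unit linear functionals have bounded densities and bounded fourth moments.

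Applying Cauchy–Binet to the Gram determinants of $(\mathbf 1,S\alpha)$ and $(\mathbf 1,S\alpha,S\beta)$ gives
$$U:=Se^{2\xi}=S^{-2}\sum_{s<s'}(w_{s,1}-w_{s',1})^2,\qquad U':=S^2e^{2\xi+2\zeta}=S^{-3}\sum_{s<s'<s''}\det(w_{s'}-w_s,\,w_{s''}-w_s)^2 .$$
These are U-statistics multiplied by constants in $[1/27,1]$. Their kernels have bounded second moments, because each determinant is a sum of products of coordinates of distinct $w_s$. Their variances are therefore $O(1/S)$. Their means are
$$\mathbb EU=(1-\tfrac1S)\operatorname{Var}w_{1,1},\qquad\mathbb EU'=(1-\tfrac1S)(1-\tfrac2S)\det\operatorname{Cov}w_1.$$

Next, $|\det(w_2-w_1,w_3-w_1)|\ge|w_{2,1}-w_{1,1}|\,|\langle w_3-w_1,z\rangle|$, where $z$ is a unit normal to $w_2-w_1$. The first factor has bounded density, and so does the second given $w_1,w_2$. Jensen's inequality for $t^{-1/4}$ then bounds $\mathbb EU^{-1/4}$ and $\mathbb E(U')^{-1/4}$. Hence $\log U$ and $\log U'$ are uniformly integrable over all $S$ and all frames.

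*(ii), one step flattens the frame.* Call a frame *flat* if its entries are at most $S^{-1/8}$ in absolute value. The next frame is
$$e_1'=\frac{S\Pi\alpha}{\sqrt{SU}},\qquad e_2'=\frac{S\Pi\beta-\langle S\beta,e_1'\rangle e_1'}{\sqrt{SU'/U}}.$$
Uniformly in the current frame, $\max_s\|w_s\|=O_{\mathbb P}(S^{1/4})$ and $\|S\beta\|=O_{\mathbb P}(S^{1/2})$, and $\log U$ and $\log U'$ are tight. Both new vectors therefore have sup norm $O_{\mathbb P}(S^{-1/4})$. Under the stationary law the current frame is itself the result of a step, so it is flat with probability $1-o(1)$.

*(ii), the Gaussian limit.* A uniform row is $E/\sum_sE_s$ with $E_s$ independent standard exponentials. Along any sequence of flat frames, the Lindeberg theorem gives $S(\langle p,e_1\rangle,\langle p,e_2\rangle)\Rightarrow N(0,I_2)$. The selection of the best of $A$ such vectors is almost surely continuous at the limit. So $w_1\Rightarrow(m_1,g)$ with $g$ an independent standard Gaussian. The fourth-moment bound gives $\operatorname{Cov}w_1\to\operatorname{diag}(\nu_A,1)$.

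Thus $U$ and $U'$ tend to $\nu_A$ in probability, uniformly over flat frames. By uniform integrability, both $2\gamma_1+\log S$ and $2\gamma_1+2\gamma_2+2\log S$ tend to $\log\nu_A$. This is (ii). □

### A.6 Proof of Theorem 4

*Hypotheses.* $M\in\mathcal M_R$ has a unique optimal policy. We represent the observations at each $(h,s,a)$ and at each terminal state by an i.i.d. stack.

*Proof. Correctness.* The mean of the first $j$ observations of a parameter errs by more than $\sqrt{2\log(4Dj^2/\delta)/j}$ with probability at most $\delta/(2Dj^2)$. These probabilities sum to less than $\delta$. Outside their union, $M$ is a perturbation of $\hat M_n$ of size $\varepsilon_n$ whenever $n_{\min}\ge1$. Lemma 1(i), applied at $\hat M_n$, shows that the returned policy is correct.

*Stopping.* Let $\mathcal E_n$ be the event that $n_{\min}\ge np_{\min}/(2A)$ and all parameter errors are at most $1/L$. Each count is binomial with mean at least $np_{\min}/A$. Chernoff bounds and a union over the possible counts give
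$$\mathbb P(\mathcal E_n^c)\le De^{-np_{\min}/(8A)}+2Dn\,e^{-n/(4\bar T)}\le3Dn\,e^{-n/(8\bar T)}.\tag{8}$$

Let $\rho:=1/(8S(H+1)\Gamma_R(M))$, so that $1/L\le\rho/2$. On $\mathcal E_n$, Lemma 1(i) shows that $\hat M_n$ has the unique optimal policy $\pi^*$, and that its perturbations of size $\rho/2$ keep all margins positive. Lemma 1(ii) then gives $\Gamma_R(\hat M_n)\le2/\rho$. The stopping test therefore passes if $\varepsilon_n\le1/L$, which holds on $\mathcal E_n$ once $n\ge4\bar T\log(4Dn^2/\delta)$. Since $D\le\bar T$, summing (8) over $n\ge C\bar T\log(\bar T/\delta)$ gives the bound on $\mathbb E[N]$. □

### A.7 Proof of Theorem 5

*Hypotheses.* Assumption 1 and $0<\varepsilon<\lambda$.

*Proof.* (i) By Appendix A.4, $\bar T=e^{(\lambda+o(1))H}$ almost surely. The right side of (8) then tends to zero, and on $\mathcal E_n$ the empirical optimal policy is $\pi^*$. Bounded convergence gives the claim.

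For (ii) and (iii), give the learner all kernels, $n$ reward draws from every terminal state, and independent randomness. It can simulate $n$ episodes from this information. Given the information, the coordinates of $r$ are independent Gaussians of variance $1/(n+1)$.

(ii) Let $\mathcal C$ be the set of terminal vectors for which the learner's answer is the unique optimal policy. It is convex, because the margins of a fixed policy are linear in $r$.

The margin of a stage-$H$ rival has gradient $B(H,0)^\top u_\tau$ with respect to $r$. By (c) and (d) of Appendix A.4, some margin of $\pi^*$ vanishes within distance $\sqrt2q\|v_{H-1}\|/\|B(H,0)\|$ of $r$. By (5), this distance is at most $\rho:=e^{-(\lambda-\varepsilon/2)H/2}$ with probability tending to one.

Suppose this holds and $r\in\mathcal C$. Consider the $2S$ points obtained by moving one coordinate of $r$ by $\pm\sqrt S\rho$. Their convex hull contains the ball of radius $\rho$, so one of them lies outside $\mathcal C$. Fix that coordinate and sign, and condition on the other coordinates. By convexity, the event confines the remaining coordinate to an interval of length $\sqrt S\rho$. The success probability is therefore at most $2S^{3/2}\rho\sqrt{n+1}+o(1)$, which tends to zero.

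(iii) Let $r'$ be an independent draw from the posterior. The pair $(r,r')$ is independent of the kernels, and $r'=\varrho r+\sqrt{1-\varrho^2}\,g$, where $\varrho=n/(n+1)$ and $g$ is a standard Gaussian vector independent of $r$. Let $v'_j$ be the centred optimal values for $r'$, and let $\sigma_j$ be the sine of the angle between $v_j$ and $v'_j$.

Take $\ell$ and $\eta\le1/4$ from Lemma 3 with tolerance $\varepsilon/4$. We have $\sigma_0=\sqrt{1-\varrho^2}\operatorname{dist}(g,\operatorname{span}(\mathbf 1,r))/\|\Pi r'\|$ and $1-\varrho^2\ge1/(n+1)$. Cauchy–Schwarz gives
$$\mathbb E\,\sigma_0^{-\eta}\le C(n+1)^{\eta/2}.\tag{9}$$

Backward induction commutes with shifts and positive scalings. We may therefore write the current vectors as $e_1$ and $e_1\cos\theta+e_2\sin\theta$, with $\theta\in(0,\pi)$. Then
$$\sigma_{j+1}/\sigma_j=\operatorname{dist}\big(\beta^\theta,\operatorname{span}(\mathbf 1,\alpha)\big)\big/\|\Pi\alpha^\theta\|,\qquad\|\Pi\alpha^\theta\|\le\sqrt S.$$
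By Lemma 2, all sines are almost surely positive, and
$$\mathbb E\big[(\sigma_{j+1}/\sigma_j)^{-1/2}\,\big|\,e_1,e_2,\theta\big]\le C.\tag{10}$$
We examine the block ratio $\Theta:=\sigma_{j+\ell}/\sigma_j$ in the two regimes where $\sigma_j$ is small. Both limits below are in probability, uniformly in the frame.

*As $\theta\to0$.* The two uncentred value vectors stay within $\theta$ in sup norm throughout the block. By (D) and Lemma 2, the gaps and centred norms of the first trajectory are bounded below in probability over these $\ell$ steps. So both trajectories use the same actions with probability tending to one. On that event $v'_{j+\ell}=v_{j+\ell}\cos\theta+B(j+\ell+1,j)e_2\sin\theta$. Hence $\Theta=(1+o_{\mathbb P}(1))\exp\sum_{l\le\ell}(\zeta_l-\xi_l)$. Lemma 3 gives
$$\mathbb E\exp\Big(-\eta\sum_{l\le\ell}(\zeta_l-\xi_l)\Big)\le e^{-\eta\ell(\lambda/2-\varepsilon/4)}<\kappa:=e^{-\eta\ell(\lambda-\varepsilon)/2}<1.$$

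*As $\theta\to\pi$.* The vector $\alpha^\theta$ tends uniformly to $(-\min_ax_{sa})_s$. Since $A\ge2$ and $S\ge3$, this limit lies outside $\operatorname{span}(\mathbf 1,\alpha)$ for Lebesgue-almost every $x$. By (D), $\sigma_{j+1}$ is bounded below in probability. By (10) so is $\sigma_{j+\ell}$, and hence $\Theta\to\infty$.

By (10), the variables $\Theta^{-\eta}$ are uniformly integrable. So there is $\sigma_*>0$ such that the conditional mean of $\Theta^{-\eta}$ is at most $\kappa$ whenever $\sigma_j\le\sigma_*$. When $\sigma_j>\sigma_*$, (10) bounds the conditional mean of $\sigma_{j+\ell}^{-\eta}$ by a constant. Therefore
$$\mathbb E\,\sigma_{j+\ell}^{-\eta}\le\kappa\,\mathbb E\,\sigma_j^{-\eta}+C.$$
Iterate this, using (9) at the start and (10) for the last incomplete block. We obtain
$$\mathbb E\,\sigma_{H-1}^{-\eta}\le C\big(1+e^{-\eta(\lambda-\varepsilon)H/2}(n+1)^{\eta/2}\big)\le C'.$$
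Thus $\sigma_{H-1}\ge\bar\sigma$ with probability at least $1/2$, for a constant $\bar\sigma>0$.

Condition on such an outcome and consider state $1$ at stage $H$. Suppose that $x_{11}$ is the largest of the $x_{1a}$, that all $|x_{1a}|\le c_0\bar\sigma/4$, and that $y_{11}<-c_0/2$ and $y_{12}>c_0/2$. By (D), this event has probability bounded below. On it, action $1$ is optimal for $r$, while action $2$ beats action $1$ for $r'$.

The two optimal first actions therefore differ with probability at least some constant $2c>0$. Whenever they differ, the learner's answer is wrong for $r$ or for $r'$. These two errors have the same probability, so each has probability at least $c$. □
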